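\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,indentfirst}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\csection}[1]{\begin{center}\stepcounter{section}
{\bf\large\arabic{section}. #1}\end{center}}
\newcommand{\csubsection}[1]{\begin{center}\stepcounter{subsection}
{\it\arabic{section}.\arabic{subsection}. #1}\end{center}}
\numberwithin{equation}{section}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\MSE}{MSE}
\newcommand{\SE}[1]{\widehat{\mathrm{SE}}{}^{2}_{\mathrm{#1}}}
\newcommand{\wh}{\widehat}
\newcommand{\ol}{\overline}
\newcommand{\mS}{\mathcal S}
\newcommand{\mB}{\mathcal B}

\begin{document}

\begin{center}
{\bf\Large A Short Proof of the Variance Formula\\[4pt] for the Bag of Little Bootstraps}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
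\end{center}

\begin{abstract}
The bag of little bootstraps (BLB) estimates a standard error from $R$ subsets of size $n$, each resampled $B$ times. Ma and Wang (2020) choose these hyperparameters by means of a three-term formula for the variance of the BLB estimator. We give a short, self-contained proof of that formula. The idea is to follow the fourth moment through the pair difference $E(X-X')^4$, which a sampling step of size $m$ multiplies, on average, by exactly $1-1/m$. One elementary lemma then handles every layer of sampling. The proof needs only a finite fourth moment and gives a relative error of order $1/n$, uniformly in $B$, $R$ and the sample size. It also covers the traditional, subsampled and subsampled double bootstraps.

\medskip\noindent
{\bf KEY WORDS:} Bag of Little Bootstraps; Hyperparameter Selection; Pair Differences; Subsampling.
\end{abstract}

\csection{INTRODUCTION}

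The bootstrap (Efron, 1979) produces standard errors without an analytical formula, at the price of recomputing a statistic on many resamples. When the sample size $N$ is very large, this price is too high. Cheaper alternatives work with subsets of size $n\le N$. They include the subsampled bootstrap (SB; Bickel et al., 1997), the bag of little bootstraps (BLB; Kleiner et al., 2014), and the subsampled double bootstrap (SDB; Sengupta et al., 2016). BLB draws $R$ subsets and resamples each of them $B$ times, so its user must decide how to divide a budget between $R$ and $B$.

Ma and Wang (2020) studied this question for the mean of a population with variance $\sigma^2$ and fourth central moment $\sigma_4$. Their selection rule rests on their Theorem 3. It compares the BLB estimator $\SE{BLB}$ of the squared standard error with the estimator $\SE{AF}$ given by the analytical formula (AF), and states that
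\begin{align}
E(\SE{BLB})&=\frac{\sigma^2}{N}\Big(1-\frac1n\Big)\{1+o(1)\},\label{eq:MW1}\\
\var(\SE{BLB})&=\var(\SE{AF})\Big(\frac{2\sigma^4}{\sigma_4-\sigma^4}\cdot\frac{N}{RB}+\frac{N}{nR}+1\Big)\{1+o(1)\}.\label{eq:MW2}
\end{align}
That paper does not specify the limiting regime. Ma, Leng and Wang (2024) return to the theorem. In their arXiv version they assume six moments, $\min\{n,R,B\}\to\infty$, $n<N$, $N=o(nBR)$ and $n\asymp R\asymp B$, and they place the proof in a supplement. We have not had access to that supplement, so we compare hypotheses and conclusions with theirs, but not individual steps.

The difficulty in \eqref{eq:MW2} is that there are three layers of sampling, and the variance created in each layer involves the fourth central moment of the layer above. A direct calculation must expand these random moments about random means and control the cross terms. We avoid this calculation by working with
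\[
\tfrac12E(X-X')^4=\sigma_4+3\sigma^4,
\]
where $X$ and $X'$ are independent draws. This quantity involves no centering, and its sample version vanishes on the diagonal. Its expectation therefore passes through a layer of size $m$ by a single multiplication by $1-1/m$, just as the variance does. The same quantity also bounds every remainder. As a result, the whole proof consists of one lemma and the law of total variance. It uses no multinomial moments, no moments beyond the fourth, and no conditions on the growth of $B$ or $R$.

The ingredients are classical. The variance of a sample variance is in Cram\'er (1946, Chapter 27), and we derive it by the orthogonal splitting of Hoeffding (1948). Dhani and Gair (2026) give a recent derivation for one bootstrap layer by multinomial moments. The factor $1-1/m$ is the familiar bias of a V-statistic whose kernel vanishes on the diagonal. Sch\"afer (2024) describes the action of resampling on all polynomials in the moments; in that language, $\sigma_4+3\sigma^4$ is an eigenfunction of the resampling operator. The layer-by-layer conditioning is that of Ma and Wang (2020). Our contribution is to use this eigenfunction to obtain a short proof with a uniform error bound.

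Section 2 defines the estimators. Subsections 3.1 and 3.2 contain the complete proof of \eqref{eq:MW1} and \eqref{eq:MW2}. Subsections 3.3 and 3.4 treat the other bootstraps and the selection rule, and Section 4 concludes.

\csection{BOOTSTRAP METHODS}

\csubsection{Traditional and Subsampled Bootstraps}

Let $\mS=(X_1,\dots,X_N)$ be independent draws from a distribution $F$ on $\mathbb R$ with mean $\mu$, variance $\sigma^2$ and $\sigma_4=E(X_1-\mu)^4<\infty$. Let $\wh F$ be their empirical distribution, with mean $\ol X$ and variance $\wh\sigma^2=N^{-1}\sum_i(X_i-\ol X)^2$. The target is $\var(\ol X)=\sigma^2/N$, and the AF estimator is $\SE{AF}=\wh\sigma^2/N$.

Fix $1\le n\le N$. Given $\mS$, draw $B$ independent samples of size $n$ from $\wh F$, with replacement, and call their means $\ol X^{(b)}$. The SB estimator is
\[
\SE{SB}=\frac{n}{NB}\sum_{b=1}^B\big(\ol X^{(b)}-\ol X\big)^2 .
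\]
The traditional bootstrap (TB) estimator $\SE{TB}$ is the case $n=N$.

\csubsection{Bag of Little Bootstraps and Subsampled Double Bootstrap}

Given $\mS$, draw $R$ independent subsets of size $n$ from $\wh F$, with replacement. Let $\wh F^{(r)}$ and $\ol X^{(r)}$ be the empirical distribution and the mean of the $r$th subset. Let $\mB$ denote the data together with all the subsets. Given $\mB$, draw $B$ resamples of size $N$ from each $\wh F^{(r)}$, all independently, and call their means $\ol X^{(r,b)}$. The BLB estimator is
\[
\SE{BLB}=\frac1{RB}\sum_{r=1}^R\sum_{b=1}^B\big(\ol X^{(r,b)}-\ol X^{(r)}\big)^2 .
\]
The SDB estimator $\SE{SDB}$ is the case $B=1$. Each estimator is at most a constant times $\max_i(X_i-\mu)^2$, so each has a finite variance.

\csection{THEORETICAL PROPERTIES}

\csubsection{One Sampling Step}

Write $a_m=1-1/m$. Throughout, $O(x)$ is a quantity bounded in absolute value by an \emph{absolute} constant times $x$. In $O_F(x)$, the constant may also depend on $\sigma_4/\sigma^4$.

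Let $G$ be a distribution with a finite fourth moment, and let $Z,Z'$ be independent draws from it. Define
\[
v(G)=\tfrac12E(Z-Z')^2,\qquad q(G)=\tfrac12E(Z-Z')^4,\qquad \tau(G)=\var\{(Z-EZ)^2\}.
\]
Then $v(G)=\var(Z)$, and the binomial theorem gives $q(G)=E(Z-EZ)^4+3v(G)^2$. Hence
\begin{equation}\label{eq:q}
q(G)=\tau(G)+4v(G)^2 ,
\end{equation}
so $q$ bounds both $\tau$ and $v^2$. For the population, put $q_0=q(F)=\sigma_4+3\sigma^4$ and $\tau_0=\tau(F)=\sigma_4-\sigma^4$.

\begin{lemma}\label{lem}
Let $Z_1,\dots,Z_m$ be independent draws from $G$, with empirical distribution $\wh G$, and let $Y=m(\ol Z-EZ_1)^2$. Write $v,q,\tau$ for the values at $G$, and $\wh v,\wh q$ for the values at $\wh G$. Then
\begin{gather}
EY=v,\qquad E\wh v=a_mv,\qquad E\wh q=a_mq,\label{eq:means}\\
\var(Y)=\frac{\tau}{m}+2a_mv^2,\qquad \var(\wh v)=\frac{a_m^2\tau}{m}+\frac{2a_mv^2}{m^2}.\label{eq:vars}
\end{gather}
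In particular,
\begin{equation}\label{eq:step}
\var(Y)=2v^2+O(q/m),\quad m\var(\wh v)=\tau+O(q/m),\quad E\wh v^{\,2}=v^2+O(q/m).
\end{equation}
\end{lemma}

\begin{proof}
We have $EY=m\var(\ol Z)=v$. For $k=2$ and $k=4$, the sum $(2m^2)^{-1}\sum_{i,j}(Z_i-Z_j)^k$ equals $\wh v$ and $\wh q$, respectively. Its diagonal terms vanish, and the other $m(m-1)$ terms each involve two independent draws from $G$. This proves \eqref{eq:means}.

By translation, assume $EZ_1=0$. Put $D=m^{-1}\sum_iZ_i^2$ and $U=2m^{-1}\sum_{i<j}Z_iZ_j$. Then
\[
Y=D+U,\qquad \wh v=D-Y/m=a_mD-U/m .
\]
The variables $Z_i^2$ and $Z_iZ_j$ $(i<j)$ are pairwise uncorrelated: distinct squares are independent, and any other product of two distinct variables from this list contains some $Z_l$ to the first power only. Hence $D$ and $U$ are uncorrelated, $\var(D)=\tau/m$, and $\var(U)=2a_mv^2$. This proves \eqref{eq:vars}.

Finally, \eqref{eq:step} follows from \eqref{eq:q}, \eqref{eq:vars} and $E\wh v^{\,2}=a_m^2v^2+\var(\wh v)$.
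\end{proof}

Taking $(G,m)=(F,N)$ gives Theorem 1 of Ma and Wang (2020).

\begin{theorem}\label{thm:AF}
The AF estimator satisfies $E(\SE{AF})=a_N\sigma^2/N$ and $N^3\var(\SE{AF})=\tau_0+O(q_0/N)$.
\end{theorem}

\csubsection{The BLB Estimator}

BLB consists of three sampling steps, with $(G,m)$ equal to $(F,N)$, $(\wh F,n)$ and $(\wh F^{(r)},N)$ in turn. Applying the lemma to each step gives the main theorem.

\begin{theorem}\label{thm:BLB}
For all $1\le n\le N$ and $B,R\ge1$, we have $E(\SE{BLB})=a_na_N\sigma^2/N$ and
\begin{equation}\label{eq:main}
N^2\var(\SE{BLB})=\frac{2\sigma^4+O(q_0/n)}{RB}+\frac{\tau_0+O(q_0/n)}{nR}+\frac{\tau_0+O(q_0/n)}{N}.
\end{equation}
If $\sigma_4>\sigma^4$, then \eqref{eq:MW1} and \eqref{eq:MW2} hold with each $o(1)$ replaced by $O_F(1/n)$.
\end{theorem}

\begin{proof}
Put $Y^{(r,b)}=N(\ol X^{(r,b)}-\ol X^{(r)})^2$, so that $T=N\,\SE{BLB}$ is the average of the $Y^{(r,b)}$. Given $\mB$, these are independent with means $v(\wh F^{(r)})$. Given $\mS$, the $v(\wh F^{(r)})$ are independent and identically distributed with mean $a_n\wh\sigma^2$. Both means come from \eqref{eq:means}. Thus $ET=a_na_N\sigma^2$, and two applications of the law of total variance give
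\begin{equation}\label{eq:total}
\var(T)=\frac{E\var(Y^{(1,1)}\mid\mB)}{RB}+\frac{E\var\{v(\wh F^{(1)})\mid\mS\}}{R}+a_n^2\var(\wh\sigma^2).
\end{equation}

By \eqref{eq:means}, $Eq(\wh F)=a_Nq_0$ and $Eq(\wh F^{(1)})=a_na_Nq_0$, and both are at most $q_0$. So whenever \eqref{eq:step} is applied conditionally to one of the three steps, its remainder has expectation $O(q_0/n)$. The last formula in \eqref{eq:step}, applied to the first two steps, gives
\begin{equation}\label{eq:stable}
Ev(\wh F)^2=\sigma^4+O(q_0/N),\qquad Ev(\wh F^{(1)})^2=\sigma^4+O(q_0/n).
\end{equation}
By \eqref{eq:q}, it follows that $E\tau(\wh F)=a_Nq_0-4Ev(\wh F)^2=\tau_0+O(q_0/N)$. The first two formulas in \eqref{eq:step} now give
\begin{align*}
E\var(Y^{(1,1)}\mid\mB)&=2Ev(\wh F^{(1)})^2+O(q_0/n)=2\sigma^4+O(q_0/n),\\
nE\var\{v(\wh F^{(1)})\mid\mS\}&=E\tau(\wh F)+O(q_0/n)=\tau_0+O(q_0/n),\\
Na_n^2\var(\wh\sigma^2)&=\tau_0+O(q_0/n).
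\end{align*}
Substituting into \eqref{eq:total} proves \eqref{eq:main}. If $\tau_0>0$, each of its three terms has a positive leading part and relative error $O_F(1/n)$. Factoring out $\tau_0/N$ and using Theorem \ref{thm:AF} gives \eqref{eq:MW2}. Formula \eqref{eq:MW1} follows from the exact mean.
\end{proof}

Thus \eqref{eq:MW1} and \eqref{eq:MW2} hold whenever $n\to\infty$, however $N\ge n$, $B$ and $R$ vary. The remaining hypotheses are needed. Formula \eqref{eq:MW2} is defined only when $\sigma^4<\sigma_4<\infty$. If $n$ is fixed while $N\to\infty$ and $R/N\to\infty$, then \eqref{eq:total} shows that $\var(\SE{BLB})/\var(\SE{AF})\to a_n^2$, whereas \eqref{eq:MW2} would give the limit $1$.

The mean squared error follows at once. The squared bias of $T$ is $\sigma^4(1/n+a_n/N)^2=\sigma^4/n^2+O\{\sigma^4/(nN)\}$. Hence, when $\tau_0>0$,
\begin{equation}\label{eq:mse}
\MSE(\SE{BLB})=\frac1{N^2}\Big(\frac{2\sigma^4}{RB}+\frac{\tau_0}{nR}+\frac{\tau_0}{N}+\frac{\sigma^4}{n^2}\Big)\{1+O_F(1/n)\}.
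\end{equation}

\csubsection{The Other Bootstrap Estimators}

The SB estimator has one sampling step fewer than BLB, and TB and SDB are special cases of SB and BLB. We therefore also obtain the variance formulas in Theorems 2, 4 and 5 of Ma and Wang (2020).

\begin{theorem}
Suppose $\sigma_4>\sigma^4$, and put $c=\sigma^4/\tau_0$. Then $E(\SE{SB})=a_N\sigma^2/N$, $E(\SE{SDB})=a_na_N\sigma^2/N$, and
\begin{align*}
\var(\SE{SB})&=\var(\SE{AF})\,(2cN/B+1)\{1+O_F(1/n)\},\\
\var(\SE{SDB})&=\var(\SE{AF})\,(2cN/R+1)\{1+O_F(1/n)\}.
\end{align*}
The statements for SB hold for TB with $n=N$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem} with $(G,m)=(\wh F,n)$. Given $\mS$, the variable $N\,\SE{SB}$ is an average of $B$ independent copies of $Y$, each with mean $\wh\sigma^2$. This gives its expectation. The law of total variance, \eqref{eq:step} and \eqref{eq:stable} give
\[
N^2\var(\SE{SB})=\{2\sigma^4+O(q_0/n)\}/B+\var(\wh\sigma^2).
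\]
For SDB, set $B=1$ in \eqref{eq:main} and absorb the second term into the remainder of the first. In both cases, finish with Theorem \ref{thm:AF}.
\end{proof}

This corrects one detail. Theorem 4 of Ma and Wang (2020) gives the mean of the SB estimator as $a_n\sigma^2/N$. The factor should be $a_N$, because SB centers at $\ol X$ and is conditionally unbiased for $\SE{AF}$. Its squared bias is therefore $\sigma^4/N^4$ for every $n$.

\csubsection{Hyperparameter Selection for the BLB Method}

Fix $n$ and suppose $\tau_0>0$. Ma and Wang (2020) impose the time budget $\beta_1nBR+\beta_2nR\le C_{\max}$, where $\beta_1,\beta_2>0$. They use the Cauchy--Schwarz inequality to arrive at
\[
B^*=\big\lfloor(2c\beta_2n/\beta_1)^{1/2}\big\rfloor,\qquad R^*=\big\lfloor C_{\max}/(\beta_1nB^*+\beta_2n)\big\rfloor .
\]
For fixed $\beta_1$, $\beta_2$ and $c$, this $B^*$ has order $\sqrt n$, so it lies outside the regime $B\asymp n$. Since \eqref{eq:mse} is uniform in $B$ and $R$, it covers this choice and all its competitors. Their argument then applies to the true mean squared error.

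\begin{proposition}
Suppose $B^*,R^*\ge1$. For all positive integers $B,R$ within the budget,
\[
\MSE(B^*,R^*)\le(1+1/B^*)(1+1/R^*)\{1+O_F(1/n)\}\MSE(B,R),
\]
where $\MSE(B,R)$ is the mean squared error of $\SE{BLB}$ and $n$ exceeds a constant depending only on $c$.
\end{proposition}

\begin{proof}
The part of the bracket in \eqref{eq:mse} that depends on $(B,R)$ is $\tau_0\,g(B,R)$, where $g(B,R)=2c/(RB)+1/(nR)$. For positive real $B,R$ within the budget, the Cauchy--Schwarz inequality gives
\[
C_{\max}\,g(B,R)\ge(2c/B+1/n)(\beta_1nB+\beta_2n)\ge\big(\sqrt{2c\beta_1n}+\sqrt{\beta_2}\big)^2 .
\]
Equality holds at $B_0=(2c\beta_2n/\beta_1)^{1/2}$ and $R_0=C_{\max}/(\beta_1nB_0+\beta_2n)$. Since $B_0<B^*+1$ and $R_0<R^*+1$, we have $g(B^*,R^*)\le(1+1/B^*)(1+1/R^*)\,g(B_0,R_0)$. Now apply \eqref{eq:mse} to both pairs.
\end{proof}

\csection{CONCLUDING REMARKS}

The three terms of the BLB variance formula come from its three sampling steps. To evaluate them, it is enough to know that a step of size $m$ never increases the expectation of $q$, and moves the expectations of $q$ and $v^2$ by $O(q/m)$. The pair-difference form of $q$ and the variance of a sample variance supply these facts directly. Like the theorems of Ma and Wang (2020), our results concern the mean of a scalar variable. Their extension to smooth functions of the mean uses approximations in probability. Turning these into statements about mean squared error would need further integrability assumptions, and we make no claim about that case.

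\begin{center}{\bf\large REFERENCES}\end{center}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bickel, P. J., G\"otze, F. and van Zwet, W. R. (1997). Resampling fewer than $n$ observations: gains, losses, and remedies for losses. {\it Statistica Sinica}, 7, 1--31.
\item Cram\'er, H. (1946). {\it Mathematical Methods of Statistics}. Princeton University Press.
\item Dhani, A. and Gair, J. (2026). Sampling the universe one observation at a time. arXiv:2612.37431.
\item Efron, B. (1979). Bootstrap methods: another look at the jackknife. {\it Annals of Statistics}, 7, 1--26.
\item Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. {\it Annals of Mathematical Statistics}, 19, 293--325.
\item Kleiner, A., Talwalkar, A., Sarkar, P. and Jordan, M. I. (2014). A scalable bootstrap for massive data. {\it Journal of the Royal Statistical Society, Series B}, 76, 795--816.
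\item Ma, Y., Leng, C. and Wang, H. (2024). Optimal subsampling bootstrap for massive data. {\it Journal of Business \& Economic Statistics}, 42, 174--186. arXiv:2302.07533.
\item Ma, Y. and Wang, H. (2020). Hyperparameter selection for subsampling bootstraps. arXiv:2006.01786.
\item Sch\"afer, F. (2024). M\"obius inversion and the iterated bootstrap. arXiv:2408.05826.
\item Sengupta, S., Volgushev, S. and Shao, X. (2016). A subsampled double bootstrap for massive data. {\it Journal of the American Statistical Association}, 111, 1222--1232.
\end{list}

\end{document}
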